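# Three-message quantum coin-flipping with bias below 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strong coin-flipping, two parties who distrust each other generate a common random bit that neither can push far towards either value. Ambainis (2001) gave a three-message quantum protocol with bias $1/4$. The published protocols with smaller bias call a many-round weak coin-flipping protocol as a subroutine. Nayak, Sikora and Tunçel (2014) examined more than $10^{16}$ four- and six-message protocols based on bit-commitment and found no improvement.

In those protocols the recipient of a commitment keeps it. We ask what happens if he must return it, partly measured, for the sender to test. We obtain an explicit protocol with **three** messages and bias exactly $74/297<0.2492$. Its parameters are small rational numbers, and its cheating probabilities can be computed by hand.

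We also prove lower bounds that assume nothing about the form of the protocol. The optimal bias with two messages is $1/\sqrt8$, so three messages are necessary to go below $1/4$. Every three-message protocol has bias greater than $0.242$. Finally, the Spekkens–Rudolph protocol for weak coin-flipping is optimal among all three-message protocols.

## 1 Introduction

The optimal cheating strategies in a quantum protocol are solutions of semidefinite programs. We use these programs in two ways: to analyze one small protocol exactly, and to attack every protocol with the same number of messages.

### 1.1 Quantum coin-flipping

In coin-flipping [Blu81], Alice and Bob communicate in order to agree on a uniformly random bit. A *strong* protocol has bias at most $\epsilon$ if neither player can make an honest opponent output a chosen value with probability above $1/2+\epsilon$. In a *weak* protocol Alice wants $0$, Bob wants $1$, and only these two goals are guarded against.

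Aharonov, Ta-Shma, Vazirani and Yao [ATVY00] gave the first quantum protocol with bias below $1/2$. Ambainis [Amb01] and Spekkens and Rudolph [SR01] reached strong bias $1/4$ with three messages. They also showed that $1/4$ is optimal when Alice commits to a bit, Bob announces a bit, and Alice opens her commitment. Several later constructions arrived at the same value [NS03, KN04, Col07].

Kitaev [Kit03] proved that the strong bias is always at least $1/\sqrt2-1/2\approx0.207$. Chailloux and Kerenidis [CK09] approached this bound using Mochon's weak protocols of arbitrarily small bias [Moc07], which have since been made explicit [ARVW24]. This route is expensive. Weak bias $\epsilon$ requires $\exp(\Omega(1/\sqrt\epsilon))$ messages [Mil20], and a recent preprint gives a matching construction [Opt26]. We know of no published protocol that gets below $1/4$ in any other way.

### 1.2 Returning the commitment

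Nayak, Sikora and Tunçel [NST14] set out to find a short protocol with bias below $1/4$. In their family, each player prepares a state of the form $\sum_x\sqrt{\alpha_x}\,e_x\otimes e_x$, sends one half as a commitment, and later sends the other half to be checked. They reduced the cheating probabilities to maximizations of fidelities over polytopes (see also [NST15]). An extensive search with four and six messages found nothing below $0.2499$.

In all of these protocols, a register stays with the player who receives it. Sending it back appears in [NST14] only as an attack, Bob's *returning strategy*, and it is one of the least effective attacks in their filter. This suggests the following question.

> Can the bias be lowered by making the return of the commitment part of *honest* Bob's behaviour?

We study this question with the same kind of states. Bob computes a noisy reply from Alice's register and sends the register back with the reply. Alice can then check whether he has disturbed her state in the prescribed way. We call these *returning protocols*.

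### 1.3 The results

The answer is yes, and no more messages are needed than in the Ambainis protocol.

**Theorem 1.1.** There is an explicit three-message strong coin-flipping protocol, with messages of dimension $5$, $30$ and $12$, in which the optimal cheating probabilities for either outcome are
$$\frac{445}{594}=0.74915\ldots\ \text{ for Alice},\qquad \frac{379}{506}=0.74901\ldots\ \text{ for Bob}.$$

The improvement is small. The next theorem shows that neither fewer messages nor a much smaller three-message bias is possible.

**Theorem 1.2.** The least bias of a strong coin-flipping protocol with two messages is $1/\sqrt8\approx0.354$. Every strong coin-flipping protocol with three messages has bias greater than $0.242$.

The best lower bound that we know of for unrestricted three-message protocols is Kitaev's $0.207$. We do not determine the exact three-message optimum for strong coin-flipping. For weak coin-flipping, the same method does give the exact value.

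**Theorem 1.3.** The least bias of a weak coin-flipping protocol with three messages is $1/\sqrt2-1/2$.

The protocol attaining this value is due to Spekkens and Rudolph [SR02]. It was known to be optimal within their class of protocols [Amb02], and among the three-message members of Mochon's family [Moc05].

Several of our ingredients come from earlier work. Returning a partly measured register for a test is part of the weak protocol in [SR02]. Public coins that are kept in superposition and verified at the end come from [Moc05]. A proposed outcome that is occasionally overturned occurs in [CK09]. The reduction to fidelities follows [NST14]. Our lower bounds turn a dual solution for one player into a strategy for the other, as in the proofs of Kitaev's bound [Kit03, GW07]. We gain over that bound by first applying a nonlinear function to the dual solution. Functions of dual solutions also appear in Kitaev's point-game formalism [Moc07].

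**Organization of the paper.** Section 2 fixes notation. Section 3 defines returning protocols and gives our example. Section 4 computes its cheating probabilities and proves Theorem 1.1. Section 5 contains the lower bounds, and Section 6 has some final remarks. The longer proofs are in the appendices.

## 2 Background and notation

All spaces are finite dimensional. For a finite set $A$, we write $e_x$ $(x\in A)$ for the standard basis of $\mathbb C^A$ and $\mathrm{Prob}^A$ for the set of probability vectors on $A$. The adjoint of $\psi$ is $\psi^*$, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. We often omit tensor factors equal to the identity. A real function is applied to a Hermitian matrix through its eigenvalues.

As in [NST14], the *fidelity* of nonnegative vectors and of positive semidefinite matrices is
$$\mathrm F(p,r):=\Big(\sum_x\sqrt{p_xr_x}\Big)^2,\qquad \mathrm F(\rho,\sigma):=\big\|\sqrt\rho\sqrt\sigma\big\|_*^2 ,$$
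where $\|\cdot\|_*$ is the nuclear norm. It is homogeneous of degree one in each argument. If $w\ge0$ is positive on the support of $r$, the Cauchy–Schwarz inequality gives
$$\mathrm F(p,r)\le\langle w,p\rangle\sum_{x\in\mathrm{supp}(r)}\frac{r_x}{w_x}.\tag{1}$$

We use two standard theorems; see [Wat18, Section 3.2].

**Proposition 2.1 (Uhlmann).** Suppose $\xi,\chi\in\mathcal S\otimes\mathcal R$ have reduced states $\rho,\sigma$ on $\mathcal R$. Then the maximum of $|\chi^*(U\otimes\mathrm I)\xi|^2$ over unitaries $U$ on $\mathcal S$ is $\mathrm F(\rho,\sigma)$.

**Proposition 2.2 (Fuchs–Caves).** For all $\rho,\sigma\succeq0$ there is a POVM $(N_j)$ such that $\sqrt{\mathrm F(\rho,\sigma)}=\sum_j\sqrt{\langle N_j,\rho\rangle\langle N_j,\sigma\rangle}$.

The following inequality is from [NST14, Appendix B]. We include the short proof.

**Lemma 2.3.** Let $A'$ be a copy of $A$, let $r\in\mathrm{Prob}^A$, and let $\eta=\sum_x\sqrt{r_x}\,e_x\otimes e_x$. If $\sigma\succeq0$ acts on $\mathbb C^A\otimes\mathbb C^{A'}$ and $d$ is the diagonal of $\mathrm{Tr}_A(\sigma)$, then $\eta^*\sigma\eta\le\mathrm F(d,r)$.

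**Proof:** We have $\|\sqrt\sigma\,\eta\|\le\sum_x\sqrt{r_x}\,\|\sqrt\sigma\,(e_x\otimes e_x)\|\le\sum_x\sqrt{r_xd_x}$. $\square$

## 3 Coin-flipping protocols

### 3.1 Strong and weak coin-flipping

We use the standard model, as in [NST14, Section 3.1]. The players start in a pure product state. They take turns applying an isometry to their registers and sending one register to the other player. At the end, Alice and Bob measure with POVMs $(\Pi_{\mathrm A,0},\Pi_{\mathrm A,1},\Pi_{\mathrm A,\mathrm{abort}})$ and $(\Pi_{\mathrm B,0},\Pi_{\mathrm B,1},\Pi_{\mathrm B,\mathrm{abort}})$. When both are honest, they never abort and they output the same uniformly random bit. Intermediate measurements can be deferred in the usual way.

**Definition 3.1 (Bias).** Let $P^*_{\mathrm A,c}$ be the supremum, over all strategies of Alice, of the probability that honest Bob outputs $c$. Define $P^*_{\mathrm B,c}$ in the same way with the players exchanged. The *(strong) bias* is $\max\{P^*_{\mathrm A,0},P^*_{\mathrm A,1},P^*_{\mathrm B,0},P^*_{\mathrm B,1}\}-1/2$. The *weak bias* is $\max\{P^*_{\mathrm A,0},P^*_{\mathrm B,1}\}-1/2$.

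### 3.2 A family of protocols

Consider a classical process with three steps:

- Alice draws $x\in A$ with probability $\alpha_x>0$.
- Bob replies with $y\in B$ with probability $\beta_{x,y}$.
- Alice draws the outcome $c\in\{0,1\}$ with probability $\gamma_{y,c}$.

Let $\mu_y:=\sum_x\alpha_x\beta_{x,y}$. We require that $\mu_y>0$ for all $y$, and that $\sum_y\mu_y\gamma_{y,c}=1/2$. The distributions of $x$ given $y$, and of $y$ given $c$, are
$$\alpha^{(y)}_x:=\frac{\alpha_x\beta_{x,y}}{\mu_y},\qquad \mu^{(c)}_y:=2\mu_y\gamma_{y,c}.$$
With $A'$ and $B'$ copies of $A$ and $B$, define the states
$$\psi_y:=\sum_x\sqrt{\alpha^{(y)}_x}\,e_x\otimes e_x\in\mathbb C^{A\times A'},\qquad \phi_c:=\sum_y\sqrt{\mu^{(c)}_y}\,e_y\otimes e_y\in\mathbb C^{B\times B'}.$$

**Definition 3.2 (Returning protocol).** The protocol with parameters $(\alpha,\beta,\gamma)$ runs as follows.

- Alice prepares $\sum_x\sqrt{\alpha_x}\,e_x\otimes e_x\in\mathbb C^{A\times A'}$ and sends $A$ to Bob.
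- Bob applies the isometry $e_x\mapsto\sum_y\sqrt{\beta_{x,y}}\,e_x\otimes e_y\otimes e_y$ from $\mathbb C^A$ to $\mathbb C^{A\times B\times B'}$. He sends both $A$ and $B$ to Alice, and keeps $B'$.
- Alice measures $A\times A'\times B$. The Kraus operator for outcome $c\in\{0,1\}$ is
$$K_c:=\sum_y\sqrt{\gamma_{y,c}}\;\psi_y^*\otimes e_ye_y^*\ :\ \mathbb C^{A\times A'\times B}\to\mathbb C^B .$$
On outcome $c$, she outputs $c$ and sends $c$ and $B$ to Bob. On the remaining outcome she aborts.
- Bob measures $B\times B'$ with $(\phi_c\phi_c^*,\ \mathrm I-\phi_c\phi_c^*)$. He outputs $c$ on the first result and aborts on the second.

Alice's measurement is well defined, since $K_0^*K_0+K_1^*K_1=\sum_y\psi_y\psi_y^*\otimes e_ye_y^*$ is a projection. In words, she checks that $A\times A'$ is in the state matching Bob's reply, erases that state, and draws $c$. She does not measure $y$ itself.

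If both players are honest, the state after two messages is $\sum_y\sqrt{\mu_y}\,\psi_y\otimes e_y\otimes e_y$. The operator $K_c$ maps it to $\phi_c/\sqrt2$. Thus nobody aborts, and the common output is uniform.

### 3.3 An example protocol

Alice has five letters. The letter $\ast$ lets Bob decide the outcome. For $k\in\{0,1\}$, the letter $\mathsf f_k$ proposes outcome $k$ *firmly*, and $\mathsf t_k$ proposes it *tentatively*. Bob has six replies: he *decides* on $k$ $(\mathsf d_k)$, *agrees* to $k$ $(\mathsf a_k)$, or *objects* to $k$ $(\mathsf o_k)$.

**Definition 3.3.** For $n>0$, let $N:=n+17$. The protocol $\mathcal R_n$ has the following parameters $\alpha$ and $\beta$.

| $x$ | $2N\alpha_x$ | Bob's reply |
|---|---|---|
| $\ast$ | $2n$ | $\mathsf d_0$ or $\mathsf d_1$, each with probability $1/2$ |
| $\mathsf f_k$ | $5$ | $\mathsf a_k$ |
| $\mathsf t_k$ | $12$ | $\mathsf a_k$ with probability $1/6$, and $\mathsf o_k$ with probability $5/6$ |

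After $\mathsf d_k$ or $\mathsf a_k$, the outcome is $k$. After $\mathsf o_k$, it is $k$ with probability $5/6$ and $1-k$ with probability $1/6$.

The protocol is symmetric under exchanging $0$ and $1$, so the outcome is uniform. The values of $2N\mu_y$ at $\mathsf d_k,\mathsf a_k,\mathsf o_k$ are $n,7,10$. The only entangled states among the $\psi_y$ are
$$\psi_{\mathsf a_k}=\sqrt{5/7}\;e_{\mathsf f_k}\otimes e_{\mathsf f_k}+\sqrt{2/7}\;e_{\mathsf t_k}\otimes e_{\mathsf t_k}.$$
If Bob agrees to tentative proposals too often, he changes the ratio of these two amplitudes, and Alice may notice.

## 4 Cheating strategies as optimization problems

### 4.1 The reduced problems

**Theorem 4.1 (Reduced problems).** In a returning protocol, for $c\in\{0,1\}$,
$$P^*_{\mathrm B,c}=\max\Big\{\sum_y\gamma_{y,c}\,\mathrm F\big(p^{(y)},\alpha^{(y)}\big)\ :\ p^{(y)}\in\mathbb R^A_+,\ \sum_yp^{(y)}=\alpha\Big\},$$
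$$P^*_{\mathrm A,c}=\max\big\{\mathrm F\big(\beta^{\mathrm T}s,\ \mu^{(c)}\big)\ :\ s\in\mathrm{Prob}^A\big\}.$$

That is, Bob can do no better than to replace $\beta$ by another stochastic matrix, and Alice can do no better than to replace $\alpha$ by another distribution. The proof is in Appendix A.

### 4.2 The bias of the example

**Theorem 4.2.** In the protocol $\mathcal R_n$, for $c\in\{0,1\}$,
$$P^*_{\mathrm A,c}=\frac1N\Big(\frac n2+17-\frac5{18}\Big),\qquad P^*_{\mathrm B,c}=\frac1N\Big(n+\frac{17}2+\frac5{23}\Big).$$
In particular, $P^*_{\mathrm A,c}+P^*_{\mathrm B,c}=\dfrac32-\dfrac{25}{414N}$.

Taking $n=16$ gives $445/594$ and $379/506$, which proves Theorem 1.1.

**Proof:** By symmetry we may take $c=0$.

**Cheating Bob.** Only the replies $\mathsf d_0,\mathsf o_1,\mathsf o_0,\mathsf a_0$ contribute to the objective function. After multiplying the variables and the objective by $2N$, it reads
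$$p^{(\mathsf d_0)}_{\ast}+\frac16\,p^{(\mathsf o_1)}_{\mathsf t_1}+\frac56\,p^{(\mathsf o_0)}_{\mathsf t_0}+\frac17\Big(\sqrt{5\,p^{(\mathsf a_0)}_{\mathsf f_0}}+\sqrt{2\,p^{(\mathsf a_0)}_{\mathsf t_0}}\Big)^2 .$$
This is nondecreasing in every variable. So it is optimal to set $p^{(\mathsf d_0)}_\ast=2n$, $p^{(\mathsf o_1)}_{\mathsf t_1}=12$ and $p^{(\mathsf a_0)}_{\mathsf f_0}=5$, and to divide the weight $12$ of $\mathsf t_0$ between $\mathsf a_0$ and $\mathsf o_0$. Write $p^{(\mathsf a_0)}_{\mathsf t_0}=r^2/2$, where $0\le r\le\sqrt{24}$. The objective becomes
$$2n+12-\frac5{12}r^2+\frac{(5+r)^2}7\;=\;2n+12+\frac{125}{23}-\frac{23}{84}\Big(r-\frac{60}{23}\Big)^2 .$$
Since $60/23<\sqrt{24}$, the maximum is $2n+17+10/23$, as claimed.

**Cheating Alice.** The support of $\mu^{(0)}$ is $(\mathsf d_0,\mathsf a_0,\mathsf o_0,\mathsf o_1)$, and on this support
$$N\mu^{(0)}=\big(n,\ 7,\ \tfrac{25}3,\ \tfrac53\big).$$
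Let $w=(2,1,1,\tfrac65)$ on the support and $w=0$ elsewhere. Then $\beta w$ equals $0$ at $\mathsf f_1$ and $1$ at each other letter. Hence $\langle w,\beta^{\mathrm T}s\rangle\le1$ for all $s\in\mathrm{Prob}^A$. By (1),
$$\mathrm F\big(\beta^{\mathrm T}s,\mu^{(0)}\big)\le\frac TN,\qquad\text{where}\quad T:=\frac n2+7+\frac{25}3+\frac{25}{18}=\frac n2+17-\frac5{18}.$$

For equality, take $s=\frac1T\big(\frac n2,\frac{16}3,0,10,\frac{25}{18}\big)$ on $(\ast,\mathsf f_0,\mathsf f_1,\mathsf t_0,\mathsf t_1)$. This is a probability vector. It satisfies $(\beta^{\mathrm T}s)_y=N\mu^{(0)}_y/(Tw_y^2)$ on the support of $\mu^{(0)}$, so the fidelity is $(N/T)(T/N)^2=T/N$. $\square$

### 4.3 The role of the returned register

If all proposals were firm, the terms $5/18$ and $5/23$ in Theorem 4.2 would be absent, and the two probabilities would sum to $3/2$. Tentative proposals cost Alice $5/18$, because she can overturn a proposal only when Bob happens to object. They help Bob, who would like to object exactly when he dislikes the proposal. If he could do so freely, he would gain $1$ in the same units. Alice's test reduces his gain to $5/23$, which is less than her loss.

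The entanglement in the returned register is essential. Suppose $y$ determines $x$. Then every $\psi_y$ is a product state, and Bob's copy of $y$ amounts to keeping the commitment.

**Proposition 4.3.** If every $\alpha^{(y)}$ is a point mass, then $P^*_{\mathrm A,0}+P^*_{\mathrm A,1}+P^*_{\mathrm B,0}+P^*_{\mathrm B,1}\ge3$. In particular, the bias is at least $1/4$.

**Proof:** The sets $B_x:=\{y:\beta_{x,y}>0\}$ are disjoint. Theorem 4.1 and the Cauchy–Schwarz inequality give
$$P^*_{\mathrm B,c}=\sum_x\alpha_x\max_{y\in B_x}\gamma_{y,c},\qquad P^*_{\mathrm A,c}=2\sum_x\alpha_x\Big(\sum_y\beta_{x,y}\sqrt{\gamma_{y,c}}\Big)^2 .$$
Fix $x$, and write $(\sqrt{\gamma_{y,0}},\sqrt{\gamma_{y,1}})=(\cos\theta_y,\sin\theta_y)$ with $\theta_y\in[0,\pi/2]$. Let $\theta$ and $\theta'$ be the least and greatest of these angles over $B_x$, and let $d:=\theta'-\theta$.

The coefficient of $\alpha_x$ in $P^*_{\mathrm B,0}+P^*_{\mathrm B,1}$ is $1+\sin d\,\sin(\theta+\theta')$. This is at least $1+\sin^2d$, because $d\le\theta+\theta'\le\pi-d$.

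The coefficient in $P^*_{\mathrm A,0}+P^*_{\mathrm A,1}$ is twice the squared length of an average of unit vectors lying in an arc of angle $d$. This is at least $2\cos^2(d/2)\ge1+\cos^2d$. The two coefficients therefore sum to at least $3$. $\square$

## 5 Lower bounds for arbitrary protocols

In this section the protocol is unrestricted, apart from its number of messages. By renaming the players and outcomes, we may assume that Alice sends the first message.

Consider the moment just before the sender of the last message applies his or her final isometry $W$. Let $\Psi$ be the honest joint state at that moment. Let $E_c:=W^*\Pi_cW$, where $\Pi_c$ is the sender's POVM element for outcome $c$. Then
$$E_0,E_1\succeq0,\qquad E_0+E_1\preceq\mathrm I,\qquad(E_0+E_1)\Psi=\Psi,\qquad\Psi^*E_c\Psi=\tfrac12 .$$

**Lemma 5.1.** Let $L\succeq0$ act on the sender's registers, and let $\ell:=\Psi^*L\Psi$. If $\ell>0$, suppose that a cheating sender can arrange for the joint state at this moment to be $\sqrt L\,\Psi/\sqrt\ell$. Let $P$ be the sender's optimal probability of forcing outcome $0$. Then there are a probability vector $(\pi_j)$ and unit vectors $\xi_j$ such that

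1. $(E_0+E_1)\xi_j=\xi_j$ for all $j$;
2. $\sum_j\pi_j\,\xi_j^*Z\xi_j=\Psi^*Z\Psi$ for every operator $Z$ on the sender's registers;
3. $\tfrac12P\ell\ \ge\ \Big(\sum_j\pi_j\sqrt{(\xi_j^*L\xi_j)(\xi_j^*E_0\xi_j)}\Big)^2$.

The proof is in Appendix B.

### 5.1 Two messages

**Proposition 5.2.** The least bias of a two-message protocol is $1/\sqrt8$.

**Proof:** Let the bias be $\epsilon$. Here Bob sends the last message. We include his initial state in his isometry, so that $E_c$ acts on Alice's message alone. Since Alice may send an eigenvector of $E_c$, we have $E_c\preceq(\frac12+\epsilon)\mathrm I$ for both $c$.

Apply Lemma 5.1 with $L=\mathrm I$. The numbers $p_j:=\xi_j^*E_0\xi_j$ lie in $[\frac12-\epsilon,\frac12+\epsilon]$ and have mean $\frac12$. Bounding the square root below by its chord on this interval, we get
$$\tfrac12+\epsilon\ \ge\ P^*_{\mathrm B,0}\ \ge\ \tfrac12\Big(\sqrt{\tfrac12+\epsilon}+\sqrt{\tfrac12-\epsilon}\Big)^2=\tfrac12+\sqrt{\tfrac14-\epsilon^2}.$$
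Hence $\epsilon\ge1/\sqrt8$.

To attain this value, let $\epsilon=1/\sqrt8$. Take the returning protocol with $A=B=\{0,1\}$, uniform $\alpha$, $\beta_{x,x}=\frac12+\epsilon$, and outcome $c=y$. Omit the third message, and let Bob measure $B'$ and output the result. Then $P^*_{\mathrm A,c}=\frac12+\epsilon$. Alice's output is determined as before, so Theorem 4.1 gives $P^*_{\mathrm B,c}=\mathrm F(\alpha,\alpha^{(c)})=\frac12+\sqrt{1/4-\epsilon^2}=\frac12+\epsilon$. $\square$

### 5.2 Three messages

Now Alice sends the last message. Let $\mathcal A$ be the register she keeps during the first message, let $\rho$ be its honest state, and let $\mathcal M$ be Bob's message. A cheating Bob can produce exactly those states on $\mathcal A\otimes\mathcal M$ whose reduced state on $\mathcal A$ is $\rho$. Therefore
$$P^*_{\mathrm B,c}=\max\{\langle E_c,\tau\rangle:\tau\succeq0,\ \mathrm{Tr}_{\mathcal M}(\tau)=\rho\}=\inf\{\langle X_c,\rho\rangle:X_c\otimes\mathrm I_{\mathcal M}\succeq E_c\}.\tag2$$
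The second equality is strong duality, which holds because $X_c=2\mathrm I$ is strictly feasible.

Our attack uses nearly optimal dual solutions $X_0$ and $X_1$. Alice applies $\sqrt L$ to her initial state and renormalizes, where
$$L=aX_0+g(X_1).$$
Informally, she favours the parts of her state in which Bob could easily force $0$ and could not easily force $1$. The next definition lists what we need from $a$ and $g$.

**Definition 5.3.** A *configuration* consists of Hermitian matrices $E_0,E_1,X$ and a unit vector $\xi$ such that
$$E_0,E_1\succeq0,\qquad E_0+E_1\preceq\mathrm I,\qquad (E_0+E_1)\xi=\xi,\qquad X\succeq E_1 .$$
For a configuration we write $p:=\xi^*E_0\xi$, $q:=\xi^*E_1\xi=1-p$, and $u:=\xi^*X\xi\ge q$.

Let $g:\mathbb R_+\to\mathbb R_+$ be convex, and let $a,b,\delta\ge0$. The tuple $(g,a,b,\delta)$ is *admissible* if

- **(C1)** $\sqrt{a+g(t)}+\sqrt{bt}\ge1$ for all $t\ge0$;
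- **(C2)** $\sqrt{a(1-t)+g(t)}+\sqrt{\delta t}\ge\sqrt{1-t}$ for all $t\in[0,1]$;
- **(C3)** $\sqrt{ap+\xi^*g(X)\xi}\le\sqrt p+\sqrt D$ for every configuration, where $D:=b(u-q)+\delta q$.

**Theorem 5.4.** If $(g,a,b,\delta)$ is admissible, then every three-message protocol in which Alice speaks first satisfies
$$P^*_{\mathrm A,0}+2a\,P^*_{\mathrm B,0}+2b\,P^*_{\mathrm B,1}\ \ge\ 1+a+b-\delta .$$

**Lemma 5.5.** The following two tuples are admissible.

1. $g(t)=1-\dfrac{2\sqrt2\,t}{1+t}+\dfrac t2$, with $a=0$, $b=\frac12$ and $\delta=\big(1-\frac1{\sqrt2}\big)^2$.
2. $g(t)=\max\{0.876-0.738\,t,\ 0\}^2$, with $a=1-0.876^2$, $b=\frac14$ and $\delta=0.311^2/4$.

We prove Theorem 5.4 in Appendix B and Lemma 5.5 in Appendix C. The decimals in Lemma 5.5 are exact.

**Proof of Theorem 1.3:** The first tuple gives $P^*_{\mathrm A,0}+P^*_{\mathrm B,1}\ge\sqrt2$. The three-message protocol of [SR02] has $P^*_{\mathrm A,0}=P^*_{\mathrm B,1}=1/\sqrt2$. $\square$

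**Proof of Theorem 1.2:** The first statement is Proposition 5.2. The second tuple gives
$$P^*_{\mathrm A,0}+0.465248\,P^*_{\mathrm B,0}+0.5\,P^*_{\mathrm B,1}\ \ge\ 1.45844375 .$$
So one of these three probabilities is at least $1.45844375/1.965248>0.742$. $\square$

## 6 Conclusions

Asking Bob to return Alice's commitment gives a three-message protocol with bias below $1/4$, and three is the least number of messages for which such a bias is possible. Returning protocols lie outside the family of [NST14], since Bob's message depends on Alice's. Our results therefore do not bear on the conjecture made there about that family.

The optimal strong bias with three messages lies between $0.242$ and $0.2492$, and its exact value remains open. We chose the parameters of $\mathcal R_{16}$ for simplicity; a value of $n$ slightly above $16$ already brings the bias below $0.2491$. On the other side, Theorem 5.4 involves only one of Alice's two cheating probabilities. An argument that uses both may narrow the gap.

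## A Derivation of the reduced problems

We prove Theorem 4.1.

**Cheating Bob.** After Bob's message, Alice holds a state $\tau$ on $A\times A'\times B$. Whatever Bob does, its reduced state on $A'$ is $\mathrm{Diag}(\alpha)$. Let $\tau_y:=(\mathrm I\otimes e_y^*)\,\tau\,(\mathrm I\otimes e_y)$, and let $p^{(y)}$ be the diagonal of $\mathrm{Tr}_A(\tau_y)$. Then $p^{(y)}\ge0$ and $\sum_yp^{(y)}=\alpha$. By Lemma 2.3, Alice outputs $c$ with probability
$$\langle K_c^*K_c,\tau\rangle=\sum_y\gamma_{y,c}\,\psi_y^*\tau_y\psi_y\le\sum_y\gamma_{y,c}\,\mathrm F\big(p^{(y)},\alpha^{(y)}\big).$$

Conversely, given feasible vectors $p^{(y)}$, Bob follows the protocol with $p^{(y)}_x/\alpha_x$ in place of $\beta_{x,y}$. Then $\tau_y=\eta_y\eta_y^*$, where $\eta_y=\sum_x\sqrt{p^{(y)}_x}\,e_x\otimes e_x$, and equality holds.

**Cheating Alice.** Let $s$ be the diagonal of the density matrix of Alice's first message. After Bob's isometry, the state of $B'$ has diagonal $\beta^{\mathrm T}s$, and Alice's later operations cannot change this. Let $\sigma_c$ be the unnormalized state of $B\times B'$ on the event that she announces $c$. The diagonal of $\mathrm{Tr}_B(\sigma_c)$ is entrywise at most $\beta^{\mathrm T}s$. By Lemma 2.3, Bob outputs $c$ with probability
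$$\phi_c^*\sigma_c\phi_c\le\mathrm F\big(\beta^{\mathrm T}s,\mu^{(c)}\big).$$

Conversely, given $s$, Alice prepares $\sum_x\sqrt{s_x}\,e_x\otimes e_x$. After Bob's reply the state is $\sum_y\sqrt{(\beta^{\mathrm T}s)_y}\;\psi'_y\otimes e_y\otimes e_y$, for some unit vectors $\psi'_y\in\mathbb C^{A\times A'}$. With a unitary controlled by $B$, she maps every $\psi_y'$ to one fixed vector. She then sends $c$ and $B$, and Bob accepts with probability $\mathrm F(\beta^{\mathrm T}s,\mu^{(c)})$. $\square$

## B Developing the cheating strategies

**Proof of Lemma 5.1:** For $Z\succeq0$ acting on the sender's registers, let $\sigma(Z)$ be the reduced state of $\sqrt Z\,\Psi$ on the receiver's registers.

Let $\chi:=\sqrt{\Pi_0}\,W\Psi$. Then $\|\chi\|^2=\frac12$, and the reduced state of $\chi$ on the registers that the receiver holds before the last message is $\sigma(E_0)$. Let $\Pi_0'$ be the receiver's POVM element for outcome $0$. Honest players always agree, so $\chi^*(\mathrm I-\Pi_0')\chi=0$. Hence $\Pi'_0\chi=\chi$, and so $\Pi_0'\succeq2\chi\chi^*$.

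Suppose $\ell>0$. The sender arranges the state $\sqrt L\,\Psi/\sqrt\ell$ and applies $W$. Before sending the last message, the sender applies the unitary from Proposition 2.1 that maximizes the overlap with $\sqrt2\chi$. The receiver then outputs $0$ with probability at least $\mathrm F(\sigma(L)/\ell,\ 2\sigma(E_0))$. Thus
$$\tfrac12P\ell\ \ge\ \mathrm F\big(\sigma(L),\sigma(E_0)\big).\tag3$$
This also holds when $\ell=0$, since both sides vanish.

Let $(N_j)$ be the POVM on the receiver's registers that Proposition 2.2 gives for $\sigma(L)$ and $\sigma(E_0)$. Put $\pi_j:=\Psi^*N_j\Psi$ and $\xi_j:=\sqrt{N_j}\,\Psi/\sqrt{\pi_j}$, omitting indices with $\pi_j=0$. Each $N_j$ commutes with all operators on the sender's registers. This gives items 1 and 2, and also $\langle N_j,\sigma(Z)\rangle=\pi_j\,\xi_j^*Z\xi_j$. Item 3 now follows from (3). $\square$

Next we show that (C1) and (C2) supply the reverse of the inequality in (C3).

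**Lemma B.1.** For an admissible tuple and any configuration,
$$\Big(\sqrt p-\sqrt{ap+\xi^*g(X)\xi}\Big)^2\le D .$$

**Proof:** Jensen's inequality gives $\xi^*g(X)\xi\ge g(u)$. In view of (C3), it is therefore enough to show that $\sqrt{ap+g(u)}+\sqrt D\ge\sqrt p$.

Keep $u$ fixed. On the interval $J:=[\max\{0,1-u\},\,1]$, define
$$R(r):=ar+g(u),\qquad S(r):=b(u-1+r)+\delta(1-r).$$
Both functions are affine and nonnegative on $J$. Hence
$$H(r):=\big(\sqrt{R(r)}+\sqrt{S(r)}\big)^2-r=R(r)+S(r)+2\sqrt{R(r)S(r)}-r$$
is concave on $J$.

By (C1), $H(1)\ge0$. If $u\le1$, then $H(1-u)\ge0$ by (C2). If $u>1$, the left endpoint of $J$ is $0$, and clearly $H(0)\ge0$. So $H\ge0$ on $J$. Finally, $p\in J$ because $u\ge1-p$, and $S(p)=D$. $\square$

**Proof of Theorem 5.4:** Fix $\varepsilon>0$. By (2), there are operators $X_0,X_1$ on $\mathcal A$ with
$$X_c\otimes\mathrm I\succeq E_c\qquad\text{and}\qquad\Psi^*X_c\Psi=\langle X_c,\rho\rangle\le P^*_{\mathrm B,c}+\varepsilon .$$
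In particular $X_c\succeq0$. Let $L:=aX_0+g(X_1)\succeq0$ and $\ell:=\Psi^*L\Psi$.

The operator $L$ acts only on $\mathcal A$, so it commutes with Bob's isometry. Let $\psi$ be the honest state of $\mathcal A$ and the first message. If $\ell>0$ and Alice prepares $\sqrt L\,\psi/\sqrt\ell$ instead of $\psi$, then the state after Bob's reply is $\sqrt L\,\Psi/\sqrt\ell$. So Lemma 5.1 applies.

Write $p_j:=\xi_j^*E_0\xi_j$ and $\ell_j:=\xi_j^*L\xi_j$. The arithmetic–geometric mean inequality and item 3 give $\frac12P^*_{\mathrm A,0}+\ell\ge2\sum_j\pi_j\sqrt{p_j\ell_j}$. By item 2,
$$\tfrac12P^*_{\mathrm A,0}+a\,\Psi^*X_0\Psi+b\,\Psi^*X_1\Psi\ \ge\ \sum_j\pi_j\Big(2\sqrt{p_j\ell_j}-\ell_j+a\,\xi_j^*X_0\xi_j+b\,\xi_j^*X_1\xi_j\Big).\tag4$$

Fix $j$. By item 1, $(E_0,E_1,X_1,\xi_j)$ is a configuration. Let $p,q,u,D$ be its parameters, and let $\bar g:=\xi_j^*g(X_1)\xi_j$. Then $\ell_j=a\,\xi_j^*X_0\xi_j+\bar g\ge ap+\bar g$. So the $j$th bracket in (4) is at least
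$$
\begin{aligned}
2\sqrt{p(ap+\bar g)}-\bar g+bu&=(1+a)p+bu-\big(\sqrt p-\sqrt{ap+\bar g}\big)^2\\
&\ge(1+a)p+bu-D\\
&=(1+a)p+(b-\delta)q ,
\end{aligned}
$$
where the inequality is Lemma B.1.

By item 2, both $p$ and $q$ average to $\frac12$ over $j$. The right side of (4) is thus at least $\frac12(1+a+b-\delta)$. Letting $\varepsilon\to0$ completes the proof. $\square$

## C The two admissible tuples

We prove Lemma 5.5.

### C.1 The tuple for weak coin-flipping

Put $\nu:=1/\sqrt2$ and $f(t):=2t/(1+t)$. Then
$$g(t)=1-2\nu f(t)+\nu^2t,\qquad b=\nu^2,\qquad \delta=(1-\nu)^2 .$$
The function $g$ is convex because $f$ is concave.

**(C1).** Since $f(t)\le\sqrt t$, we have $g(t)\ge(1-\nu\sqrt t)^2$. This proves both $g\ge0$ and (C1).

**(C2).** For $t\in[0,1]$, expanding gives
$$g(t)-\big(\sqrt{1-t}-(1-\nu)\sqrt t\big)^2=2\sqrt{t(1-t)}\,\Big(1-\nu-\nu\,\frac{\sqrt{t(1-t)}}{1+t}\Big).$$
We have $(1+t)^2-8t(1-t)=(1-3t)^2\ge0$. So the last factor is at least $1-\nu-\frac14>0$, and (C2) follows.

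**(C3).** Inversion reverses the order on positive definite matrices, and $f(t)\ge t$ on $[0,1]$. Therefore
$$f(X)=2\mathrm I-2(\mathrm I+X)^{-1}\succeq2\mathrm I-2(\mathrm I+E_1)^{-1}=f(E_1)\succeq E_1 .$$
It follows that $\xi^*g(X)\xi\le1-2\nu q+\nu^2u=p+D$, which implies (C3).

### C.2 The tuple for strong coin-flipping

Put $\lambda:=0.876$, $\kappa:=0.738$, $m:=1.311$ and $h(t):=\max\{\lambda-\kappa t,0\}$. Then
$$g=h^2,\qquad a=1-\lambda^2,\qquad b=\tfrac14,\qquad\delta=\tfrac14(m-1)^2 .$$
The function $g$ is convex because $h$ is convex and nonnegative. Note that $1<\lambda/\kappa<m$.

**(C1).** Let $K:=2\lambda\kappa+\frac14=1.542976$. For $t=s^2\le\lambda/\kappa$ with $s\ge0$,
$$a+g(t)-(1-s/2)^2=s\,(1-Ks+\kappa^2s^3).$$
By the arithmetic–geometric mean inequality, $\frac12+\frac12+\kappa^2s^3\ge(27\kappa^2/4)^{1/3}s$. This is at least $Ks$, because $K^3<3.674$ and $27\kappa^2/4>3.676$. So (C1) holds for $t\le\lambda/\kappa$. Beyond that point $g=0$, and the left side of (C1) is increasing in $t$.

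**(C2).** Let $\eta:=\lambda-\kappa=0.138$. For $t\in[0,1]$,
$$a(1-t)+g(t)=(1-t)+\eta^2t-\kappa^2\,t(1-t).$$
We have $t(1-t)\le\frac12\sqrt{t(1-t)}$ and $\kappa^2=0.544644<4\eta$. So the right side is at least $\big(\sqrt{1-t}-\eta\sqrt t\big)^2$. Since $\eta<0.1555=\sqrt\delta$, this proves (C2).

**(C3).** Define $k(t):=h(t)/(m-t)$ for $0\le t<m$, and $k(t):=0$ for $t\ge m$. Then $h(t)=k(t)(m-t)$ for all $t\ge0$. We claim that
$$0\le m\,k(t)\le\lambda\qquad\text{and}\qquad t\,k(t)^2\le\tfrac14 .\tag5$$

The first bound follows from $\kappa\ge\lambda/m$. For the second, it suffices to show that
$$Q(s):=2\lambda s+s^2-2\kappa s^3\le m\qquad\text{for all }s\ge0 .$$
The derivative $Q'(s)=2\lambda+2s-6\kappa s^2$ has a single positive root $s_0$, at which $Q$ attains its maximum on $\mathbb R_+$. Since $Q'(0.8942)<3.5404-3.5406<0$, we have $s_0<0.8942$. Using $Q'(s_0)=0$, we get
$$Q(s_0)=\frac{4\lambda s_0+s_0^2}3<\frac{3.9329}3<m .$$
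This proves (5).

Now take a configuration, and let $\Delta:=X-E_1\succeq0$, so that $\xi^*\Delta\xi=u-q$. Since $\xi=E_0\xi+E_1\xi$,
$$h(X)\xi=k(X)(m\mathrm I-X)\xi=m\,k(X)E_0\xi+k(X)\zeta,\qquad\text{where }\ \zeta:=(m-1)E_1\xi-\Delta\xi .$$
By (5) and $E_0^2\preceq E_0$, the first term has norm at most $\lambda\sqrt p$.

For the second term, let $\omega$ be any vector. Two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
|\omega^*\zeta|&\le(m-1)\sqrt q\,\sqrt{\omega^*E_1\omega}+\sqrt{u-q}\,\sqrt{\omega^*\Delta\omega}\\
&\le\sqrt{(m-1)^2q+u-q}\;\sqrt{\omega^*X\omega}\;=\;2\sqrt D\,\sqrt{\omega^*X\omega}.
\end{aligned}
$$
If $\omega=k(X)\omega'$ for a unit vector $\omega'$, then $\omega^*X\omega\le\frac14$ by (5). Maximizing over $\omega'$ shows that $\|k(X)\zeta\|\le\sqrt D$.

Combining the two estimates,
$$ap+\xi^*g(X)\xi=ap+\|h(X)\xi\|^2\le(1-\lambda^2)p+\big(\lambda\sqrt p+\sqrt D\big)^2\le\big(\sqrt p+\sqrt D\big)^2 ,$$
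which is (C3). $\square$
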